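# The SDP bound of a normalized nonconvex quadratic program in Õ(ε^{-2/3}) Lagrangian aggregations

Claude

*Autonomous unpublished manuscript*

**Abstract** Lagrangian methods for a quadratically constrained quadratic program (QCQP) use the data in two ways: they aggregate the quadratic functions with multipliers, and they evaluate the functions at a relaxed solution. We ask how many such rounds are needed to obtain the semidefinite programming (SDP) bound. We assume that one constraint is the unit ball and that all data matrices have spectral norm at most one, and we allow an additive error $\epsilon$ in the objective and the constraints. Smoothing and mirror-prox methods take $\tilde O(1/\epsilon)$ rounds. We give a deterministic method that takes $\tilde O(\epsilon^{-2/3})$ rounds, with no convexity assumption on the objective or the other constraints. For $n$ variables and $m$ constraints, its remaining work is $\tilde O((m+n^3)\epsilon^{-8/3})$ real operations. We also prove that every method, even a randomized one, needs $\Omega(\min\{m,n^2,\epsilon^{-2/3}\})$ rounds. This determines the number of rounds up to logarithmic factors. The same bounds hold for maximizing the least eigenvalue over the convex hull of $m$ matrices of norm at most one.

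**Keywords** Nonconvex quadratic optimization · Lagrangian dual · Semidefinite relaxation · Eigenvalue optimization · Oracle complexity

## 1 Introduction

Our subject is the QCQP

$$
\begin{array}{ll}\underset{x\in\mathbb R^n}{\text{minimize}} & f_0(x)\\ \text{subject to} & f_i(x)\le 0,\quad i=1,\dots,m,\end{array}\tag{1}
$$

where $f_i(x)=x^\top Q_ix+2q_i^\top x+\gamma_i$ and the symmetric matrices $Q_i$ may be indefinite. With $P_i=\begin{pmatrix}\gamma_i&q_i^\top\\ q_i&Q_i\end{pmatrix}$, its SDP relaxation is

$$
v_{\rm SDP}=\min\{P_0\cdot Y \mid P_i\cdot Y\le 0\ (i=1,\dots,m),\ Y_{00}=1,\ Y\succeq O\}.\tag{2}
$$

Yamada and Takeda [16] approach this bound by successive Lagrangian relaxation (SLR). For $\lambda$ in the unit simplex $\Delta_m$, they solve the one-constraint problem

$$
\psi(\lambda)=\inf\Big\{f_0(x)\ \Big|\ \sum_{i=1}^m\lambda_if_i(x)\le0\Big\}\tag{3}
$$

and update $\lambda$ from the constraint values at its solution. They leave the convergence of SLR open. They also note that their method can fall short of $v_{\rm SDP}$ when $f_0$ is nonconvex.

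SLR reaches the constraints through two operations:

- an *aggregation*, $\lambda\mapsto\sum_i\lambda_iP_i$;
- an *evaluation*, $Y\mapsto(P_i\cdot Y)_i$.

We call one of each a *round*. We allow any real $\lambda$ and any symmetric $Y$, although SLR uses only $Y$ of rank one. Either operation is one pass over the data, which costs $O(mn^2)$ for dense matrices. This suggests a question about all methods of this kind: how many rounds does the SDP bound require?

For normalized data, the methods of Nemirovski [12] and Nesterov [13] reach accuracy $\epsilon$ in $\tilde O(1/\epsilon)$ rounds. To our knowledge, no better bound with polylogarithmic dependence on $m$ and $n$ has been published. A faster rate was found recently for linear functions over a simplex or a ball, where Karmarkar, O'Carroll and Sidford [8,9] obtained $\tilde O(\epsilon^{-2/3})$. Kornowski and Shamir [10] proved lower bounds for deterministic algorithms in those linear settings.

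In this paper, we show that for normalized QCQPs with a ball constraint the answer is

$$
\tilde\Theta\big(\min\{m,\ n^2,\ \epsilon^{-2/3}\}\big).\tag{4}
$$

The upper bound is deterministic, and the lower bound holds for randomized algorithms. Our method returns multipliers for (3) together with a nearly feasible solution of (2) that certifies their quality, whether or not $f_0$ is convex. It is a different algorithm from SLR, and we make no claim about the convergence of SLR itself.

Section 2 reviews earlier methods. Section 3 presents the algorithm and the upper bounds, and Section 4 explains its parts. Section 5 gives the lower bound, and Section 6 concludes. All proofs are in the Appendix.

We write $A\cdot B=\operatorname{tr}(A^\top B)$. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The Frobenius norm of a linear operator on a space of matrices is $\|\cdot\|_{\rm HS}$. The notation $\tilde O$ hides powers of $\log(mn/\epsilon)$. Operation counts refer to real arithmetic with elementary functions, and a spectral decomposition of order $d$ is charged $O(d^3)$.

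## 2 Existing methods for the Lagrangian dual

### 2.1 Smoothing and mirror-prox methods

Let $A_1,\dots,A_m$ be symmetric matrices of order $d$, and let $\mathcal K$ be a closed convex subset of $\mathcal S_d=\{X\succeq O\mid \operatorname{tr}X=1\}$. Put $\mathcal AX=(A_i\cdot X)_i$ and $\mathcal A^*\lambda=\sum_i\lambda_iA_i$. We study

$$
v(\mathcal A)=\max_{\lambda\in\Delta_m}\ \min_{X\in\mathcal K}\ \lambda^\top\mathcal AX,\tag{5}
$$

and measure the quality of a pair by

$$
\operatorname{gap}(\lambda,X)=\max_i A_i\cdot X-\min_{X'\in\mathcal K}(\mathcal A^*\lambda)\cdot X'.
$$

For $\mathcal K=\mathcal S_d$, problem (5) maximizes the least eigenvalue of $\mathcal A^*\lambda$, and (2) reduces to it by bisection. A round is now one application of $\mathcal A^*$ and one of $\mathcal A$.

The methods of [12,13] compute a matrix exponential in each of their $\tilde O(1/\epsilon)$ rounds. Randomized sketches [1,3] make the exponential cheaper but do not reduce the number of rounds. Methods that sample single entries of the data [6] use a different form of access. When both feasible sets are Euclidean balls and only the operator norm is bounded, the order $1/\epsilon$ cannot be improved [14].

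### 2.2 Low-rank models for matrix games

Diagonal matrices $A_i$ turn (5) into a zero-sum game. We borrow three ideas from the work of Karmarkar, O'Carroll and Sidford [8,9] on this case.

1. The payoff matrix has small Frobenius norm after scaling by the square roots of the current strategies.
2. A low-rank model of it can be trusted until a step fails, and each failure improves the model.
3. Regularization toward several centers, on geometrically spaced time scales, allows the model to be reused.

Working in a region of radius about $\epsilon^{1/3}$ is also related to ball optimization oracles [4].

Local norms on the simplex are stable because a bounded change of $\log\lambda$ changes each $\lambda_i$ by a bounded factor. The matrix analogue is false. For fixed $t\ne0$ and large $s$, the $(2,2)$ entry of $\exp\begin{pmatrix}0&t\\ t&-s\end{pmatrix}$ has order $t^2/s^2$, whereas it equals $e^{-s}$ for $t=0$.

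Our analysis uses no such stability. We expand the problem in the matrix square root of the iterate and show that the nonlinear terms have third order. A separate procedure converts the predictions of the model into gradients of small spectral norm.

## 3 Proposed method

### 3.1 Assumptions

**Assumption 1** In (5), $m,d\ge2$, $\|A_i\|\le1$ for all $i$, and the known set $\mathcal K$ contains a positive definite matrix.

**Assumption 2** In (1), $f_1(x)=x^\top x-1$ and $\|P_i\|\le1$ for $i=0,\dots,m$.

If some constraint defines an ellipsoid with nonempty interior, Assumption 2 can be arranged by an affine change of variables and positive scalings. The accuracy $\epsilon$ refers to the problem after this normalization. Throughout, $0<\epsilon\le1/2$.

### 3.2 The whole algorithm

We identify $(\lambda,X)$ with the block-diagonal matrix $z=\operatorname{Diag}(\lambda)\oplus X$. Let $E$ be the space of all symmetric matrices of this form, and let $Z=\Delta_m\times\mathcal K\subset E$. Elements of $Z$ have trace 2. One round computes

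$$
F(z)=\operatorname{Diag}(-\mathcal AX)\oplus\mathcal A^*\lambda .
$$

The map $F$ is linear and skew, that is, $F(z)\cdot z=0$. It satisfies $\|F(z)\|\le\|z\|_*$ on $E$ and $\|F(z)\|\le1$ on $Z$. Moreover,

$$
\operatorname{gap}(z)=\max_{u\in Z}F(z)\cdot(z-u)=\max_{u\in Z}\,(-F(z)\cdot u).\tag{6}
$$

We use the relative entropy $D(u,a)=\operatorname{tr}(u\log u-u\log a-u+a)$. A *projection* is the minimization over $Z$ of a linear function plus a positive combination of functions $D(\cdot,a)$. For $\mathcal K=\mathcal S_d$, it is a matrix exponential followed by normalization of the two blocks.

The parameters are

$$
R=\ln(md),\qquad L=20+\lceil2\log_2(R/\epsilon)\rceil,\qquad \rho=r^2=\frac{\epsilon^{2/3}}{100LR^{1/3}},
$$

$$
T=\lceil 8LR/\rho\rceil,\qquad \bar\eta=\rho/\epsilon,\qquad w_\ell=2^{-\ell}\quad(\ell=0,\dots,L-1).
$$

The algorithm keeps $L$ moving averages $b_\ell$ of square roots of iterates. It also keeps a list of pairs that defines a model of $F$. The model and Algorithm 2, which uses no rounds, are described in Section 4.

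---

**Algorithm 1** Model-based Lagrangian relaxation

Set $z_0=(I/m)\oplus(I/d)$ and $b_\ell=\sqrt{z_0}$ for all $\ell$. Start with an empty list. For $t=1,\dots,T$, perform the following steps.

**Step 1:** Let $\Phi(u)=\sum_\ell w_\ell D(u,b_\ell^2)$ and $p=\arg\min_Z\Phi$. Spend a round on $F(p)$.

**Step 2:** Run Algorithm 2. If it reports a pair, add the pair to the list and repeat Step 2. Otherwise it returns $z\in Z$ and $\bar\delta\in E$. Spend a round on $F(z)$.

**Step 3:** Find $\eta\in(0,\bar\eta]$ such that $y=\arg\min_{u\in Z}\{\eta F(z)\cdot u+\Phi(u)\}$ satisfies $\Phi(y)\le\Phi(p)+\rho$, and either $\eta=\bar\eta$ or $\Phi(y)\ge\Phi(p)+\rho/2$.

**Step 4:** If $F(z)\cdot(z-y)>\epsilon/4$, add the pair $\big(\bar\delta/(2r),\ (\sqrt y-\sqrt p)/r\big)$ to the list and go to Step 2.

**Step 5:** Denote the current quantities by $\Phi_t,p_t,z_t,y_t,\eta_t,b_{\ell,t}$. Update $b_\ell\leftarrow(1-w_\ell)b_\ell+w_\ell\sqrt{y}$ for all $\ell$.

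After iteration $T$, output $\bar z=\sum_t\eta_tz_t/\sum_t\eta_t$.

---

### 3.3 Number of rounds

**Theorem 1** *Under Assumption 1, Algorithm 1 returns $\bar z\in Z$ with $\operatorname{gap}(\bar z)\le\epsilon$ after at most*

$$
4T=O\Big(\epsilon^{-2/3}\,\log^{4/3}(md)\,\log^2\frac{\log(md)}{\epsilon}\Big)
$$

*rounds. If $\mathcal K=\mathcal S_d$, its other work is $\tilde O((m+d^3)\epsilon^{-8/3})$ operations, and it stores $\tilde O((m+d^2)\epsilon^{-2/3})$ numbers.*

The number of rounds does not depend on $\mathcal K$. Known valid inequalities, such as those of the reformulation-linearization technique, can therefore be placed in $\mathcal K$ as long as Assumption 1 holds. They affect only the cost of the projections.

Call $Y$ *$\epsilon$-feasible* if $Y\succeq O$, $Y_{00}=1$ and $P_i\cdot Y\le\epsilon$ for $i=1,\dots,m$.

**Theorem 2** *Under Assumption 2, there is a deterministic algorithm that uses $\tilde O(\epsilon^{-2/3})$ rounds and $\tilde O((m+n^3)\epsilon^{-8/3})$ other operations, with the following output. It either reports correctly that (2) is infeasible, or returns $\lambda\in\Delta_m$ and an $\epsilon$-feasible $Y$ such that*

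$$
\psi(\lambda)\ge P_0\cdot Y-\epsilon .
$$

*If the Lagrangian dual attains the value $v_{\rm SDP}$ at multipliers $\mu\ge0$, then $\psi(\lambda)\ge v_{\rm SDP}-(1+\|\mu\|_1)\epsilon$.*

**Remark 1** For dense data with $m\ge n/\epsilon^2$ and $n\ge1/\epsilon$, the total cost is $\tilde O(mn^2\epsilon^{-2/3})$, against $\tilde O(mn^2/\epsilon)$ for [12,13]. With few constraints, the other work can dominate, and the gain is then in rounds only.

## 4 Details of the method

We use three standard properties of $D$.

**Lemma 1**

*(i) $D(u,a)\ge\|\sqrt u-\sqrt a\|_F^2$ for $u\succeq O$ and $a\succ O$. For $u,a\in Z$, we have $\|u-a\|_*\le\sqrt8\,\|\sqrt u-\sqrt a\|_F$.*

*(ii) Let $\Theta(u)=g\cdot u+\sum_i\omega_iD(u,a_i)$ with $\omega_i>0$ and $a_i\succ O$. Its minimizer $y$ over $Z$ is positive definite, and $\Theta(u)\ge\Theta(y)+(\sum_i\omega_i)D(u,y)$ for all $u\in Z$.*

*(iii) The function $b\mapsto D(u,b^2)$ is convex on the positive definite matrices.*

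### 4.1 Subproblem of the method

For $a\in E$, define the self-adjoint operator $J_a$ on $E$ by $J_a\delta=a\delta+\delta a$. Fix an iteration $t$ and write $J=J_{\sqrt p}$. Since $\|\sqrt p\|_F=\sqrt2$,

$$
\|J\delta\|_*\le3\|\delta\|_F,\qquad\|J\xi\|_F\le3\|\xi\|.\tag{7}
$$

If $\delta=\sqrt u-\sqrt p$, then $u-p=J\delta+\delta^2$. In the coordinates $\delta$, the map $F$ is thus represented near $p$ by the skew operator

$$
G_t=JFJ .
$$

The algorithm does not know $G_t$. It uses a skew model $M_t$, defined in (10) below. Put

$$
\beta=\frac{\epsilon}{160},\qquad\sigma=\frac{\epsilon}{40r},\qquad\tau=\frac{\epsilon}{160\rho}.
$$

A pair $(\delta,\delta')$ with $\|\delta\|_F,\|\delta'\|_F\le1$ is a *witness* if

$$
\delta'\cdot(M_t-G_t)\delta\ge\tau.\tag{8}
$$

Algorithm 2 runs mirror descent near $p$, with gradients supplied by the model.

---

**Algorithm 2** Local solution from the model

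Set $z^1=p$ and $j=1$.

**Step 1:** Run Algorithm 3 on $\delta_j=\sqrt{z^j}-\sqrt p$. If it reports a pair, report that pair and stop. Otherwise let $\xi_j$ be its output.

**Step 2:** Set $z^{j+1}=\arg\min_{u\in Z}\{\beta(F(p)+\xi_j)\cdot u+D(u,z^j)\}$.

**Step 3:** If $\|\sqrt{z^{j+1}}-\sqrt p\|_F>2r$ or $j\ge\rho/(8\beta^2)$, return the average $z$ of $z^1,\dots,z^j$ and the average $\bar\delta$ of $\delta_1,\dots,\delta_j$. Otherwise increase $j$ and go to Step 1.

---

The model predicts $J\xi$ rather than the gradient correction $\xi$, and $J$ can be very ill-conditioned. However, for $\|\delta\|_F\le2r$, the true correction $F(J\delta)$ lies in

$$
\Xi=\{\xi\in E\mid\|\xi\|\le6r\}.
$$

So either the prediction is close to $J\Xi$, or the model is wrong. Algorithm 3 decides between these cases by Gilbert's iteration [7].

---

**Algorithm 3** Recovery of a bounded gradient

Given $\delta$ with $\|\delta\|_F\le2r$, set $\xi=O$.

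**Step 1:** Let $e=M_t\delta-J\xi$. If $\|e\|_F\le\sigma$, return $\xi$.

**Step 2:** Let $\xi'=6r\operatorname{sign}(Je)$, where the sign is applied to the eigenvalues. If $e\cdot J(\xi'-\xi)\le\|e\|_F^2/2$, report the pair $(\delta/(2r),\,e/\|e\|_F)$ and stop.

**Step 3:** Set $\xi\leftarrow\xi+s(\xi'-\xi)$ with $s=\|e\|_F^2/(72r)^2$, and go to Step 1.

---

**Lemma 2** *Algorithm 3 stops after $O(\epsilon^{-2/3})$ steps, and Algorithm 2 after $O(\epsilon^{-4/3})$ steps. Every pair that Algorithm 1 adds to the list is a witness for the model in use at that time.*

### 4.2 Update rule of the centers

The moving averages serve two purposes. They give the usual convergence bound, and they limit the motion of the iterates on all time scales at once.

**Lemma 3** *Step 3 of Algorithm 1 can be performed with $O(\log(1/\epsilon))$ projections. If all $T$ iterations are completed, then*

$$
\operatorname{gap}(\bar z)\le\epsilon\qquad\text{and}\qquad\sum_{t=1}^T\Phi_t(y_t)\le3LR+1 .
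$$

To use the second bound, define a family $(a_j)$ in $E$, indexed by $0$, the numbers $s=1,\dots,T$, and the pairs $(\ell,s)$:

$$
a_0=\sqrt{z_0},\qquad a_s=\sqrt{p_s}-b_{0,s},\qquad a_{(\ell,s)}=\sqrt{w_\ell}\,(\sqrt{y_s}-b_{\ell,s}).
$$

Define vectors $c_t$ on the same index set by $c_{t,0}=c_{t,t}=1$ and, for $s<t$,

$$
c_{t,(\ell,s)}=\begin{cases}\tfrac12\sqrt{w_\ell}\,(1-w_\ell/2)^{t-1-s},&\ell\le L-2,\\ \sqrt{w_{L-1}},&\ell=L-1.\end{cases}\tag{9}
$$

All other entries are zero. These vectors do not depend on the data.

**Lemma 4** *In iteration $t$, we have $\sqrt{p_t}=\sum_jc_{t,j}a_j$ and $\|c_t\|_2^2\le L$. If all $T$ iterations are completed, then $\sum_j\|a_j\|_F^2\le7LR$.*

### 4.3 Update rule of the model

Each pair $(\delta,\delta')$ is stored with the iteration $s$ in which it was found. The current list defines

$$
M_t\zeta=\frac{\tau}{L^2}\sum_{(s,\delta,\delta')}(c_t^\top c_s)^2\big[(\delta'\cdot\zeta)\,\delta-(\delta\cdot\zeta)\,\delta'\big].\tag{10}
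$$

This is a kernel perceptron. It needs few corrections because of the following dimension-free estimate.

**Lemma 5** *For all $a,a'\in E$, we have $\|J_aFJ_{a'}\|_{\rm HS}\le4\|a\|_F\|a'\|_F$.*

By Lemmas 4 and 5, all the operators $G_t$ are obtained from one operator of polylogarithmic Hilbert–Schmidt norm. Every witness brings the model closer to that operator.

**Lemma 6** *Algorithm 1 completes all $T$ iterations and adds at most $2T$ pairs to the list.*

## 5 Lower bound

An algorithm may now choose its aggregations and evaluations adaptively and at random, with unlimited computation between them.

**Theorem 3** *There are absolute constants $c,C>0$ with the following property. Let $\kappa=\min\{m,n^2,\epsilon^{-2/3}\}\ge C$. Suppose that an algorithm distinguishes the cases*

*(a) problem (2) is feasible, and*

*(b) no matrix is $\epsilon$-feasible,*

*with probability at least $2/3$ on every instance of either kind that satisfies Assumption 2. Then it uses at least $c\kappa$ rounds in the worst case. The same bound holds for estimating $v(\mathcal A)$ within $\epsilon$, with probability at least $2/3$, under Assumption 1 with $\mathcal K=\mathcal S_{n+1}$.*

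The output of Theorem 2 distinguishes (a) from (b). Also, all the data can be read with $m+1$ aggregations or with $(n+1)(n+2)/2$ evaluations. Theorems 2 and 3 therefore prove (4).

The proof of Theorem 3 uses the fact that adaptive products with a Gaussian matrix leave an independent Gaussian corner. This idea comes from the matrix–vector lower bounds of Braverman et al. [2] and Sun et al. [15].

## 6 Conclusions

For a normalized QCQP with a ball constraint, we determined, up to logarithmic factors, how many aggregations and evaluations the SDP bound requires. The exponent of $1/\epsilon$ is $2/3$. In this measure, indefinite and noncommuting quadratic constraints cost no more than linear ones, and randomization does not improve the exponent.

We did not optimize the work between rounds, and we have not tested the method numerically. It would be useful to reduce that work to the level of mirror-prox. It would also be interesting to find the optimal number of rounds when evaluations are restricted to rank-one matrices, as in SLR.

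## A Proofs of Theorems

### Proof of Lemma 1

(i) The inequality $\ln x\le x-1$ at $x=\sqrt{t/s}$ gives $s\ln(s/t)-s+t\ge(\sqrt s-\sqrt t)^2$, and this extends to $s=0$. Let $(s_i,\phi_i)$ and $(t_j,\phi'_j)$ be orthonormal eigenpairs of $u$ and $a$. Summing the scalar inequality for $(s_i,t_j)$ with weights $(\phi_i^\top\phi_j')^2$ proves the first claim. The second follows from

$$
u-a=\sqrt u(\sqrt u-\sqrt a)+(\sqrt u-\sqrt a)\sqrt a
$$

and $\|AB\|_*\le\|A\|_F\|B\|_F$.

(ii) At a singular point of $Z$, the derivative of $\operatorname{tr}(u\log u)$ toward a positive definite point is $-\infty$. Hence $y\succ O$. The function $\Theta(u)-(\sum_i\omega_i)\operatorname{tr}(u\log u)$ is affine, so

$$
\Theta(u)=\Theta(y)+\nabla\Theta(y)\cdot(u-y)+\Big(\sum_i\omega_i\Big)D(u,y).
$$

The middle term is nonnegative by optimality.

(iii) Up to a constant, the function is $-2\operatorname{tr}(u\log b)+\operatorname{tr}b^2$, and the logarithm is operator concave. □

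### Proof of Lemma 2

*Algorithm 3.* Suppose that $\xi\in\Xi$ and that Step 3 is reached. By (7), $\|J(\xi'-\xi)\|_F\le36r$. Since the test in Step 2 failed, $\|e\|_F<72r$. Thus $s<1$, and the new $\xi$ lies in $\Xi$. The new residual $e^+$ satisfies

$$
\|e^+\|_F^2\le\|e\|_F^2-s\|e\|_F^2+s^2(36r)^2=(1-3s/4)\|e\|_F^2 .
$$

So $1/\|e\|_F^2$ increases by at least $3/(4(72r)^2)$ in each step. The number of steps is $O(1+r^2/\sigma^2)=O(\epsilon^{-2/3})$.

Suppose that a pair is reported. The matrix $\xi'$ maximizes $\xi''\mapsto e\cdot J\xi''$ over $\Xi$, and $G_t\delta\in J\Xi$. Hence

$$
e\cdot(M_t-G_t)\delta\ge\|e\|_F^2-e\cdot J(\xi'-\xi)\ge\tfrac12\|e\|_F^2\ge\tfrac{\sigma}{2}\|e\|_F .
$$

Division by $2r\|e\|_F$ gives (8), because $\sigma/(4r)=\tau$.

*Algorithm 2.* It makes at most $\lceil\rho/(8\beta^2)\rceil=O(\epsilon^{-4/3})$ steps. Suppose that it returns $(z,\bar\delta)$ after $S$ steps. For all $j\le S$,

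$$
\|\delta_j\|_F\le2r,\qquad\|\xi_j\|\le6r,\qquad\|J\xi_j-M_t\delta_j\|_F\le\sigma .
$$

The same bounds hold for the averages $\bar\delta$ and $\bar\xi$.

Let $y$ be the point of Step 3 of Algorithm 1, and put $\delta'=\sqrt y-\sqrt p$. Since $\sum_\ell w_\ell\ge1$, Lemma 1 gives

$$
\|\delta'\|_F^2\le D(y,p)\le\Phi(y)-\Phi(p)\le\rho .
$$

Put $g_j=F(p)+\xi_j$, so that $\|g_j\|\le1+6r\le2$. With $\theta_j=\|z^j-z^{j+1}\|_*$, Lemma 1 yields

$$
\begin{aligned}\beta g_j\cdot(z^j-y)&\le D(y,z^j)-D(y,z^{j+1})+2\beta\theta_j-\theta_j^2/8\\&\le D(y,z^j)-D(y,z^{j+1})+8\beta^2 .\end{aligned}
$$

If Algorithm 2 stopped by its first test, then $D(y,z^{S+1})\ge(2r-r)^2\ge D(y,p)$. Otherwise $D(y,p)\le\rho\le8\beta^2S$. In both cases,

$$
\frac1S\sum_{j=1}^Sg_j\cdot(z^j-y)\le16\beta.\tag{11}
$$

Since $M_t$ is skew,

$$
\xi_j\cdot(z^j-p)=(J\xi_j-M_t\delta_j)\cdot\delta_j+\xi_j\cdot\delta_j^2\ge-2r\sigma-24r^3 .
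$$

Subtracting the average of these inequalities from (11) gives

$$
F(p)\cdot(z-y)-\bar\xi\cdot(y-p)\le16\beta+2r\sigma+24r^3 .
$$

Since $F$ is skew, $F(z)\cdot(z-y)=F(p)\cdot(z-y)-F(z-p)\cdot(y-p)$. Therefore

$$
F(z)\cdot(z-y)\le16\beta+2r\sigma+24r^3+(\bar\xi-F(z-p))\cdot(y-p).\tag{12}
$$

Write $z-p=J\bar\delta+V$, where $V=S^{-1}\sum_j\delta_j^2$ has $\|V\|_*\le4r^2$. Also, $y-p=J\delta'+\delta'^2$ and $\|y-p\|_*\le3r$. The last term of (12) equals

$$
\delta'\cdot(J\bar\xi-G_t\bar\delta)+(\bar\xi-F(J\bar\delta))\cdot\delta'^2-F(V)\cdot(y-p).
$$

The first term here is at most $\delta'\cdot(M_t-G_t)\bar\delta+r\sigma$, and each of the other two is at most $12r^3$. As $r^3\le\epsilon/1000$, we obtain

$$
F(z)\cdot(z-y)-\delta'\cdot(M_t-G_t)\bar\delta\le16\beta+3r\sigma+48r^3\le\frac{9\epsilon}{40}.
$$

If Step 4 adds a pair, then $\delta'\cdot(M_t-G_t)\bar\delta>\epsilon/40$. Division by $2r^2$ gives (8). □

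### Proof of Lemma 3

Let $y,y'$ be the minimizers in Step 3 for $\eta,\eta'\in[0,\bar\eta]$. Applying Lemma 1(ii) to both problems and adding, we obtain

$$
\tfrac14\|y-y'\|_*^2\le D(y,y')+D(y',y)\le|\eta-\eta'|\,\|y-y'\|_* .
$$

Optimality also gives $|\Phi(y)-\Phi(y')|\le\bar\eta\|y-y'\|_*$. Thus $\Phi(y)-\Phi(p)$ is a $4\bar\eta$-Lipschitz function of $\eta$ that vanishes at $0$. Either $\eta=\bar\eta$ is acceptable, or bisection finds a function value in $[\rho/2,\rho]$ within $O(\log(2+\bar\eta^2/\rho))=O(\log(1/\epsilon))$ steps.

For $u\in Z$, put $\Psi_t(u)=\sum_\ell D(u,b_{\ell,t}^2)$, where $b_{\ell,T+1}$ denotes the final value of $b_\ell$. Then $\Psi_t(u)\ge0$ and $\Psi_1(u)\le LR$. By Lemma 1(iii),

$$
w_\ell\big[D(u,b_{\ell,t}^2)-D(u,y_t)\big]\le D(u,b_{\ell,t}^2)-D(u,b_{\ell,t+1}^2).
$$

Sum this over $\ell$, and use Lemma 1(ii) for $y_t$ together with $F(z_t)\cdot(z_t-y_t)\le\epsilon/4$. The result is

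$$
\eta_tF(z_t)\cdot(z_t-u)\le\frac{\eta_t\epsilon}{4}+\Psi_t(u)-\Psi_{t+1}(u)-\Phi_t(y_t).\tag{13}
$$

Let $u$ be a saddle point of (5). By skewness, $F(z_t)\cdot(z_t-u)=F(u)\cdot(z_t-u)\ge0$. Since $\eta_t\epsilon\le\rho$, summing (13) gives

$$
\sum_t\Phi_t(y_t)\le LR+T\rho/4\le\min\{3LR+1,\ 3T\rho/8\}.
$$

An iteration with $\eta_t<\bar\eta$ has $\Phi_t(y_t)\ge\rho/2$, so there are at most $3T/4$ such iterations. Hence $\sum_t\eta_t\ge T\bar\eta/4\ge2LR/\epsilon$.

Finally, sum (13) for an arbitrary $u\in Z$ and use (6):

$$
\operatorname{gap}(\bar z)\le\frac\epsilon4+\frac{LR}{\sum_t\eta_t}\le\frac{3\epsilon}4 .\qquad\square
$$

### Proof of Lemma 4

For $\ell\le L-2$, put $h_{\ell,t}=b_{\ell,t}-b_{\ell+1,t}$. Then $h_{\ell,1}=O$, and Step 5 gives

$$
h_{\ell,t+1}=(1-w_\ell/2)\,h_{\ell,t}+\tfrac12\sqrt{w_\ell}\,a_{(\ell,t)} .
$$

Also, $b_{L-1,t}=a_0+\sqrt{w_{L-1}}\sum_{s<t}a_{(L-1,s)}$. Substituting these formulas into

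$$
\sqrt{p_t}=a_t+\sum_{\ell=0}^{L-2}h_{\ell,t}+b_{L-1,t}
$$

proves the representation.

To bound $\|c_t\|_2$, put $i=L-20$. Then $R^{4/3}\epsilon^{-2/3}\le2^{2i/3}$, and $800(20+i)^2\le2^{19+i/3}$ by induction on $i\ge0$. Thus

$$
T-1\le800L^2R^{4/3}\epsilon^{-2/3}\le2^{L-1}.
$$

In (9), the level $L-1$ therefore contributes at most $1$ to $\|c_t\|_2^2$. Every other level contributes at most $(w_\ell/4)/(w_\ell/2)=1/2$. Hence $\|c_t\|_2^2\le3+(L-1)/2\le L$.

By Lemma 1(i), $\|a_s\|_F^2\le\Phi_s(p_s)\le\Phi_s(y_s)$ and $\sum_\ell\|a_{(\ell,s)}\|_F^2\le\Phi_s(y_s)$. Lemma 3 gives $\sum_j\|a_j\|_F^2\le2+2(3LR+1)\le7LR$. □

### Proof of Lemma 5

Write $a=\operatorname{Diag}(\alpha)\oplus U$ and $a'=\operatorname{Diag}(\alpha')\oplus U'$. The operator $J_aFJ_{a'}$ has two nonzero blocks. One sends a symmetric matrix $V$ to the vector with entries

$$
-2\alpha_i\,(A_iU'+U'A_i)\cdot V .
$$

Its squared Hilbert–Schmidt norm is

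$$
4\sum_i\alpha_i^2\,\|A_iU'+U'A_i\|_F^2\le16\|\alpha\|_2^2\,\|U'\|_F^2 .
$$

Up to sign, the other block is the adjoint of the same map with $a$ and $a'$ exchanged. It contributes at most $16\|\alpha'\|_2^2\|U\|_F^2$. The sum is at most $16\|a\|_F^2\|a'\|_F^2$. □

### Proof of Lemma 6

Stop the algorithm at any moment, and set the matrices $a_j$ that are not yet defined to zero. Take one copy of $E$ for each index $j$. On their direct sum, let $\mathbf G$ be the operator with blocks $J_{a_j}FJ_{a_k}$. It is skew, and Lemma 5 gives

$$
\|\mathbf G\|_{\rm HS}\le4\sum_j\|a_j\|_F^2 .
$$

The map $a\mapsto J_a$ is linear. So, by Lemma 4, every iteration $t$ begun so far satisfies

$$
\delta'\cdot G_t\delta=(c_t\otimes\delta')^\top\mathbf G\,(c_t\otimes\delta).
$$

Start from $\mathbf M=0$. When $(s,\delta,\delta')$ enters the list, put $\alpha=c_s\otimes\delta$ and $\alpha'=c_s\otimes\delta'$, and update

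$$
\mathbf M\leftarrow\mathbf M+\frac{\tau}{L^2}\big(\alpha\alpha'^\top-\alpha'\alpha^\top\big).
$$

By (10), $M_t$ is obtained from $\mathbf M$ in the same way as $G_t$ from $\mathbf G$. Lemma 2 then says that $\alpha'^\top(\mathbf M-\mathbf G)\alpha\ge\tau$ just before the update. The operator $\mathbf M-\mathbf G$ is skew, and $\|\alpha\alpha'^\top-\alpha'\alpha^\top\|_{\rm HS}^2\le2L^2$. Hence each update changes $\|\mathbf M-\mathbf G\|_{\rm HS}^2$ by at most

$$
-\frac{4\tau^2}{L^2}+\frac{2\tau^2}{L^2}=-\frac{2\tau^2}{L^2}.
$$

The length of the list is therefore at most

$$
\frac{8L^2}{\tau^2}\Big(\sum_j\|a_j\|_F^2\Big)^2.\tag{14}
$$

This bound stays fixed while Steps 2–4 of one iteration are repeated, and each repetition adds a pair. So every iteration ends. At the end of the run, Lemma 4 bounds (14) by

$$
392L^4R^2/\tau^2\le1004\,L^2R^{4/3}\epsilon^{-2/3}\le2T.\qquad\square
$$

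### Proof of Theorem 1

The gap bound follows from Lemmas 3 and 6. Step 1 is executed $T$ times and Step 2 at most $3T$ times. Thus there are at most $4T$ rounds.

Let $\mathcal K=\mathcal S_d$. A projection, a square root and a step of Algorithm 3 each cost $O(m+d^3)$. The product $M_t\delta$ is computed once per call of Algorithm 3, at cost $O(T(m+d^2))$. By Lemma 2, there are $O(T\epsilon^{-4/3})$ such calls, each with $O(\epsilon^{-2/3})$ steps. All the scalars $c_t^\top c_s$ together cost $O(LT^3)$. The total is $\tilde O((m+d^3)\epsilon^{-8/3})$.

The algorithm stores $O(T+L)$ elements of $E$ and $O(LT)$ further scalars. □

### Proof of Theorem 2

Let $e_0$ be the first unit vector of $\mathbb R^{n+1}$. For $\theta\in[-2,3]$, apply Theorem 1 with $\mathcal K=\mathcal S_{n+1}$ and accuracy $\epsilon/24$ to

$$
A_0=(P_0-\theta e_0e_0^\top)/4,\qquad A_i=P_i/4\quad(i=1,\dots,m).
$$

Let $(\hat\lambda,X)$ be the result. One further evaluation distinguishes two cases.

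*Case 1: $\max_iA_i\cdot X\le\epsilon/24$.* Since $P_1\cdot X=1-2X_{00}$, we have $X_{00}\ge1/3$. Then $Y=X/X_{00}$ is $(\epsilon/2)$-feasible, and $P_0\cdot Y\le\theta+\epsilon/2$.

*Case 2: $\max_iA_i\cdot X>\epsilon/24$.* The gap bound gives $\sum_{i=0}^m\hat\lambda_iA_i\succ O$. Thus

$$
\hat\lambda_0(f_0(x)-\theta)+\sum_{i=1}^m\hat\lambda_if_i(x)>0\qquad\text{for all }x.
$$

Normalizing $(\hat\lambda_1,\dots,\hat\lambda_m)$ gives $\lambda\in\Delta_m$ with $\psi(\lambda)\ge\theta$. If this vector is zero, any $\lambda\in\Delta_m$ will do.

Try $\theta=3$ first. A feasible point of (2) has trace at most 2, so it satisfies $A_i\cdot Y\le0$ for $i=0,\dots,m$. Case 2 therefore proves that (2) is infeasible.

Otherwise, note that the first unit vector $\lambda$ has $\psi(\lambda)\ge-2$. Bisect $[-2,3]$, keeping a matrix from Case 1 at the upper end and multipliers with $\psi(\lambda)\ge\theta$ at the lower end. After $O(\log(1/\epsilon))$ calls, the interval has length at most $\epsilon/2$, and $\psi(\lambda)\ge P_0\cdot Y-\epsilon$.

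For the last claim, dual optimality gives $P_0+\sum_i\mu_iP_i-v_{\rm SDP}e_0e_0^\top\succeq O$. The inner product with $Y$ yields $P_0\cdot Y\ge v_{\rm SDP}-\epsilon\|\mu\|_1$. □

### Proof of Theorem 3

Let $k$ be the largest integer with $2k^2+1\le m$, $2k\le n$ and $24k^3\epsilon<1$. Put $N=k^2$. If $C$ is large, then $k$ is large and $N=\Omega(\kappa)$.

We use two standard facts.

- A uniformly distributed $U\in\mathbb R^{k\times k}$ with $\|U\|_F=1$ satisfies $\|U\|\le3/\sqrt k$, except with probability $e^{-\Omega(k)}$. This follows from chi-square concentration and the bound $\Pr(\|\Gamma\|>2\sqrt k+s)\le e^{-s^2/2}$ for a standard Gaussian $k\times k$ matrix $\Gamma$ [5].
- Let $H$ be a standard Gaussian $(N-1)\times N$ matrix, and let $g\in\mathbb R^{N-1}$ be an independent standard Gaussian vector. Then $g^\top g/g^\top(HH^\top)^{-1}g$ has distribution $\chi^2_2$ [11, Theorem 3.2.12].

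*The instances.* For $B\in\mathbb R^{N\times N}$, arrange row $i$ as a $k\times k$ matrix $B_i$. Let $x',x''\in\mathbb R^k$ be disjoint blocks of $x$, and put $b=(10/\sqrt k,0,\dots,0)^\top$. Take $f_0=0$, the ball constraint, and

$$
\pm\frac{x'^\top B_ix''-b_i}{3\sqrt k}\le0,\qquad i=1,\dots,N.
$$

Any remaining constraints are zero. For large $k$, Assumption 2 holds if $\|B_i\|\le6\sqrt k$ for all $i$.

In (2), these constraints say $B_i\cdot W=b_i$, where $W$ is the $(x',x'')$ block of $Y$. A matrix $W$ is the off-diagonal block of a positive semidefinite matrix of trace at most $\theta$ exactly when $2\|W\|_*\le\theta$. A round can be simulated by one product with $B$ and one with $B^\top$.

Let $\mathbb P_0$ be the standard Gaussian law of $B$. Let $\mathbb P_1$ have density proportional to $|\det B|^\nu$ with respect to $\mathbb P_0$, where $\nu=1000$. Both laws are invariant under row permutations and right multiplication by orthogonal matrices.

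Let $s_i$ be the distance from row $i$ to the span of the later rows, so that $|\det B|=\prod_is_i$. The $s_i$ are independent, with $s_i^2\sim\chi_i^2$ under $\mathbb P_0$ and hence $s_i^2\sim\chi^2_{i+\nu}$ under $\mathbb P_1$. Each row has a uniform direction, and its length has the law of $s_N$. Under either law, all rows thus have length at most $2k$ and satisfy $\|B_i\|\le6\sqrt k$, with probability $1-o(1)$.

*Under $\mathbb P_1$, case (a) is likely.* The solution $W$ of $B_i\cdot W=b_i$, $i=1,\dots,N$, has $\|W\|_F=10/(s_1\sqrt k)$. Hence $\|W\|_*\le10/s_1$. By Chebyshev's inequality, $s_1\ge20$ with probability at least $0.99$, and then (2) is feasible.

*Under $\mathbb P_0$, case (b) is likely.* Choose $\omega\in\mathbb R^N$ with $\omega_1=1$ such that $B^\top\omega$ is orthogonal to rows $2,\dots,N$. This vector has length $s_1$ and a uniform direction. Since $\Pr(s_1\le3)>0.99$,

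$$
\Big\|\sum_i\omega_iB_i\Big\|\le\frac9{\sqrt k}
$$

with probability at least $0.99-o(1)$.

Given the matrix $H$ of rows $2,\dots,N$, the vector $(\omega_2,\dots,\omega_N)$ is centered Gaussian with covariance $(HH^\top)^{-1}$. We have $\Pr(\chi_2^2<0.04)\le0.02$, and $\chi^2_{N-1}\le2(N-1)$ with probability $1-o(1)$. The second fact therefore gives $\|\omega\|_2\le8k$, and so $\|\omega\|_1\le8k^2$, with probability at least $0.98-o(1)$.

An $\epsilon$-feasible $Y$ has $\|W\|_*\le1$ and $|B_i\cdot W-b_i|\le3\sqrt k\,\epsilon$. On the two events above, this would give

$$
\frac{10}{\sqrt k}=\omega^\top b\le\frac9{\sqrt k}+24k^{5/2}\epsilon,
$$

contrary to $24k^3\epsilon<1$.

For large $k$, each law thus produces an admissible instance of its own kind with probability at least $0.95$. The probabilities that a correct algorithm answers (a) under the two laws differ by at least $2\cdot\frac23\cdot0.95-1>1/4$.

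*Few products cannot separate the laws.* Consider $q\le N/(100\nu^2)$ adaptive products with $B$ or $B^\top$. We give the algorithm extra information so as to maintain the following property under $\mathbb P_0$. After $j$ products, $B$ is known in some known orthonormal bases, except for a square corner $H_j$ of order $N-j$. Given the history, $H_j$ is standard Gaussian, and

$$
|\det B|=\pi_1\cdots\pi_j\,|\det H_j|
$$

for known numbers $\pi_i$.

Start with $H_0=B$. A new product with $B$ is determined by $H_ju$ for some unit vector $u$ that depends on the history. Reveal $H_ju=\pi_{j+1}u'$, where $\pi_{j+1}>0$ and $\|u'\|_2=1$, and reveal $H_j^\top u'$ as well. In orthonormal bases beginning with $u'$ and $u$,

$$
H_j=\begin{pmatrix}\pi_{j+1}&*\\0&H_{j+1}\end{pmatrix}.
$$

By Gaussian rotation invariance, $H_{j+1}$ is standard Gaussian and independent of everything revealed. Given the earlier history, $\pi_{j+1}^2\sim\chi^2_{N-j}$. A product with $B^\top$ is handled by transposing this argument.

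The likelihood ratio of the final history under $\mathbb P_1$ and $\mathbb P_0$ is therefore

$$
\Lambda=\frac{\mathbb E_0\big[\,|\det B|^\nu\mid\text{history}\big]}{\mathbb E_0|\det B|^\nu}=\prod_{j=1}^q\frac{\pi_j^\nu}{\mathbb E_0\pi_j^\nu}.
$$

If $\pi^2\sim\chi_h^2$ with $h\ge N/2$, then

$$
\frac{\mathbb E\pi^{2\nu}}{(\mathbb E\pi^\nu)^2}=\prod_{i=0}^{\nu/2-1}\frac{h+\nu+2i}{h+2i}\le e^{\nu^2/N}.
$$

Hence $\mathbb E_0\Lambda^2\le e^{1/100}$. The total variation distance between the two histories is at most $\frac12(e^{1/100}-1)^{1/2}<1/4$. A correct algorithm must therefore use more than $N/(200\nu^2)=\Omega(\kappa)$ rounds.

*The value of (5).* Take $A_i=P_i$ for $i=1,\dots,m$. In case (a), $v(\mathcal A)\le0$. If $v(\mathcal A)\le\epsilon/3$, an optimal $X$ has $X_{00}\ge1/3$, and $X/X_{00}$ is $\epsilon$-feasible. So case (b) implies $v(\mathcal A)>\epsilon/3$. An estimate within $\epsilon/6$ separates the two cases. Rescaling $\epsilon$ and adjusting the constants completes the proof. □
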